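# The Communication Cost of Fair and Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair federated learning gives more weight to clients that report higher losses, so a malicious client can take over training by exaggerating its loss. Wang et al., who proposed entropy-based aggregation, left open how to withstand this attack. We answer the question for convex losses. With $b$ attackers, the server can match the attack-free optimum of the entropic fairness objective if $k\ge b$ honest clients are exempted from the guarantee. For $k\ge4b$, we determine the communication this requires in high dimension, up to a constant factor in the exponent. In the main regime it is
$$\exp\Big(\Theta\Big(\frac{b\,\sigma R}{k(\tau+\varepsilon)}\Big)^{2}\Big)$$
up to polynomial factors. Here $\sigma$ is the gradient dissimilarity, $R$ the radius of the domain, $\tau$ the temperature and $\varepsilon$ the accuracy. The upper bound is deterministic and uses only losses and gradients. The lower bound holds for all randomized protocols with unlimited local computation, even when attackers only add a constant to their losses. Thus each attacker costs one honest client when communication is unlimited, and about $\sigma R/(\tau+\varepsilon)$ honest clients when it is polynomial.

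## 1 Introduction

A model trained by federated learning (FL) can serve some clients much worse than others. FedEBA+, introduced by Wang et al. [1], responds with aggregation weights $p_i\propto\exp(F_i/\tau)$, derived from a maximum-entropy principle. Its authors observe that an attacker can exploit these weights by uploading a large loss, and they pose a Byzantine-robust version as an open problem.

The server cannot tell a lying client from an honest client that is badly served. Some honest clients must therefore lose their protection, and we ask how many.

With unlimited communication the answer is one per attacker. The server tries every model on a fine grid and ignores the $b$ largest reports. One might expect an iterative method to do almost as well at a reasonable cost. We prove that this is impossible, and we find the optimal trade-off between communication and the number of unprotected clients.

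**Our contributions are the following.**

- We propose *RobustEBA*, which combines capped entropy weights with a trust prior obtained from a second maximum-entropy problem. It needs $e^{O(\mathcal E)}$ rounds up to a polynomial factor, for an explicit exponent $\mathcal E$ that does not depend on the dimension (Theorem 5.1).
- We prove that every protocol needs $e^{\Omega(\mathcal E)}$ bits, and that every first-order method needs $e^{\Omega(\mathcal E)}$ gradient evaluations (Theorem 5.3). The exponents match at every temperature, including the worst-client objective $\tau=0$.
- We give a variant with polynomial work per round (Theorem 5.2). When $k\ge128\,b\sigma R/(\tau+\varepsilon)$, it converges at the usual subgradient rate. No protocol with polynomial communication improves this threshold by more than the square root of a logarithm, unless $b$ itself is logarithmic.

## 2 Related Work

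**Fairness and robustness in FL.** Our objective is the tilted loss of Li et al. [2], whose zero-temperature limit is agnostic FL [3]. Byzantine-robust FL usually targets the average honest loss. There, heterogeneity forces an error floor [4], and exact recovery requires redundant data [5]. Ditto [6] addresses the conflict between fairness and robustness through personalization. H-nobs [7] and FUSE [8] screen the updates of a fair objective, and FairMean [9] bounds loss-dependent weights to resist label poisoning. Malkani [10] studies which participants bear the cost of robust rules.

The closest formulation is due to Liu and Vaidya [11], who treat Byzantine min-max optimization by minimizing the $(b+1)$-th largest cost. To our knowledge, none of these works determines the communication needed to protect a given number of honest clients.

**Learning with outliers.** Diakonikolas, Kane and Manurangsi [12] learn halfspaces with margin $\gamma$, within a factor $\alpha$ of the best margin error, in time $2^{\tilde O(1/(\alpha\gamma)^2)}$ up to polynomial factors. They prove a nearly matching conditional lower bound for constant $\alpha$. Our exponent has the same form. Our bounds concern communication and general convex losses, are unconditional, cover large approximation factors, and have no logarithmic gap in the exponent.

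**Borrowed ideas.** Capping weights against malicious data goes back to smooth boosting [13]. Our trust prior trades entropy for small correlations, in the spirit of [14, 15]. Reductions from set disjointness to distributed agnostic learning appear in [16]. We also use the $\ell_1$ isometry of expanders [17] and the device of hiding a vertex from an oracle [18].

## 3 Preliminaries and Metrics

**Notations.** There are $m$ clients. An unknown set $H$ of at least $m-b$ of them is honest, where $b\ge1$. The others may collude and send arbitrary messages that depend on the entire past. Models lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$, and $\Pi$ is the projection onto $\mathcal X$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** Each honest loss $F_i$ is convex and differentiable, with $\|\nabla F_i\|\le G$ and $|F_i|\le M$ on $\mathcal X$.

**Assumption 2.** For $i,j\in H$ and $x\in\mathcal X$, $\|\nabla F_i(x)-\nabla F_j(x)\|\le\sigma$.

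Assumption 2 always holds with $\sigma=2G$, so arbitrary heterogeneity is allowed. We take $0<\sigma\le2G$ and $0<\varepsilon\le GR$.

**Problem formulation.** For $S\subseteq H$ and $\tau>0$, let
$$f_S(x)=\tau\log\Big(\frac1m\sum_{i\in S}e^{F_i(x)/\tau}\Big).$$
For $\tau=0$, let $f_S=\max_{i\in S}F_i$. When $\tau>0$, the vector $\nabla f_H$ is the fair gradient of [1], computed on the honest clients. Let $x^*$ minimize $f_H$ over $\mathcal X$, and put $f^*=f_H(x^*)$.

**Metrics.**

**Definition 3.1 (Fairness with exemptions).** A model $x\in\mathcal X$ is *$(k,\varepsilon)$-fair* if $f_{H\setminus D}(x)\le f^*+\varepsilon$ for some $D\subseteq H$ with $|D|\le k$.

For $\tau=0$, all but $k$ honest clients then have loss at most the attack-free minimax value plus $\varepsilon$. For $\tau>0$, at most $k+me^{-t}$ honest clients have loss above $f^*+\varepsilon+t\tau$. Normalizing $f_S$ by $|S|$ instead of $m$ would add at most $\tau\log\frac{|H|}{|H|-k}$ to the error in our upper bounds, and our lower bounds would remain valid.

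The *communication cost* of a protocol is the worst-case number of bits sent by the clients when all of them follow it. Except in Proposition 5.5, we assume $4b\le k\le m/9$. Define
$$\rho=\frac kb,\qquad \chi=\Big(\frac{\sigma R}{\rho(\tau+\varepsilon)}\Big)^2,\qquad W=\min\Big\{\frac mk,\ \Big(2+\frac\tau\varepsilon\Big)\Big(1+\frac\chi b\Big)\Big\},$$
$$\boxed{\ \mathcal E=\min\{b,\chi\}\,\log W.\ }$$
The main regime is $\tau\le\varepsilon$ and $\chi\le b$. There $2\le W\le6$, so $\mathcal E=\Theta(\chi)$.

## 4 RobustEBA: A Robust Fair Algorithm

### 4.1 Fair aggregation with capped losses

In each round the server broadcasts $x\in\mathcal X$, and client $i$ reports a loss $\ell_i$ and a gradient $g_i$. We require only that, for $i,j\in H$,
$$F_i(x)\le\ell_i,\qquad \ell_i+\langle g_i,y-x\rangle\le F_i(y)+\tfrac\varepsilon2\quad(y\in\mathcal X),\qquad \|g_i\|\le2G,\qquad\|g_i-g_j\|\le2\sigma.\tag{1}$$
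Exact reports satisfy (1), and so do reports of logarithmic precision (Appendix A).

The server first screens the gradients. It keeps $g_j$ if more than $m/2$ reported gradients lie within $2\sigma$ of it. It replaces every other gradient by one that was kept.

Let $U$ contain the $m-k$ clients with the smallest reported losses, and let $\bar\ell=\max_{i\in U}\ell_i$. The weights and the *score* of the round are
$$p_i=\frac{\exp(\min\{\ell_i,\bar\ell\}/\tau)}{\sum_j\exp(\min\{\ell_j,\bar\ell\}/\tau)},\qquad s=\tau\log\Big(\frac1m\sum_{i\in U}e^{\ell_i/\tau}\Big).\tag{2}$$
For $\tau=0$, let $p$ be uniform on the $k+1$ largest reports and let $s=\bar\ell$. Write
$$\hat p=\max_ip_i\in[1/m,1/k],\qquad \gamma(p)=\frac{\varepsilon+\tau k\hat p}{8},\qquad p(S)=\sum_{i\in S}p_i.$$
A round *succeeds* if $s\le f^*+\varepsilon$ and *fails* otherwise. The server does not know $f^*$, so it keeps the model with the lowest score.

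**Proposition 4.1.** Screening leaves honest gradients unchanged. Afterwards, $\|g_i\|\le6G$ and $\|g_i-g_j\|\le4\sigma$ for all clients $i,j$.

If the round succeeds, then $x$ is $(k,\varepsilon)$-fair. If it fails, then every $H'\subseteq H$ with $|H'|\ge m-3k/4$ satisfies $p(H')\ge1/4$ and
$$\sum_{i\in H'}p_i\langle g_i,x-x^*\rangle\ge\gamma(p).\tag{3}$$

### 4.2 A maximum-entropy trust prior

By (3), the honest part of the aggregate gives progress toward $x^*$. The server could try every possible set of attackers, but there are too many. Instead, it finds a large collection of candidate sets that nearly agree on the honest aggregate, whatever the reports turn out to be.

Let $\mathcal B$ be a nonempty family of $b$-element subsets of $[m]$. For a distribution $Q$ on $\mathcal B$, let $\pi_i=\Pr_{B\sim Q}[i\in B]$. Given a continuous function $\kappa\ge0$ on $[0,1]$, consider
$$\max_Q\ \mathbb H(Q)-\sum_{i=1}^m\phi(\pi_i),\qquad \phi(\pi)=\int_0^1\min\{\pi,t\}\,\kappa(t)\,dt,\tag{4}$$
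where $\mathbb H$ is Shannon entropy. First-order optimality keeps $Q$ spread out. Second-order optimality bounds the covariance matrix of the indicators $\mathbf 1_{i\in B}$. With the choice of $\kappa$ in Appendix B, these facts give the following.

**Proposition 4.2.** For every such $\mathcal B$, there are a distribution $Q$ on $\mathcal B$ and a set $A\subseteq[m]$ with these properties.

1. $|A|\ge m-k/2$, and $\pi_i\le1/2$ for $i\in A$.
2. $Q(B)\le e^{C\mathcal E}/|\mathcal B|$ for every $B\in\mathcal B$.
3. For every probability vector $p$ with $\hat p\le1/k$ and all vectors $z_i$ with $\|z_i\|\le4\sigma$,
$$\mathbb E_{B\sim Q}\Big\|\sum_{i\in A}p_i(\mathbf 1_{i\in B}-\pi_i)z_i\Big\|\le\frac{\gamma(p)}{32R}.$$

### 4.3 The complete algorithm

Set $h=\varepsilon/(576G^2)$ and $T_0=\lceil256R^2/(h\varepsilon)\rceil=O(G^2R^2/\varepsilon^2)$.

**Algorithm 1 (RobustEBA).** Initialize $\mathcal B$ to all $b$-element subsets of $[m]$. While $\mathcal B\ne\emptyset$, run the following epoch.

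1. Obtain $Q$, $\pi$ and $A$ from Proposition 4.2. Set $x_0=0$.
2. For $t=0,\dots,T_0-1$, broadcast $x_t$, screen the reports and compute (2). Update
$$\bar g_t=\frac{\sum_{i\in A}(1-\pi_i)p_ig_i}{\sum_{i\in A}(1-\pi_i)p_i},\qquad x_{t+1}=\Pi(x_t-h\bar g_t).$$
Record $\gamma_t=\gamma(p)$ and $e_t(B)=\sum_{i\in A\setminus B}p_i(g_i-\bar g_t)$ for each $B\in\mathcal B$.
3. Delete from $\mathcal B$ every $B$ with $\sum_t\|e_t(B)\|\le\sum_t\gamma_t/(16R)$.

Return the broadcast model with the lowest score over all epochs.

Step 3 deletes a candidate $B$ once the epoch is certain to have succeeded if $B$ contains the attackers.

### 4.4 Practical variant to reduce server computation

Algorithm 1 is expensive for the server. *Prac-RobustEBA* omits the trust prior and uses $\bar g=\sum_ip_ig_i$. It rests on a different observation: attackers who stop the descent must report gradients that point strongly toward $x^*$. Put
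$$u_0=\frac{\rho(\tau+\varepsilon)}{16},\quad \zeta=\frac{u_0}{16\sigma^2},\quad \Gamma=\log\frac{256u_0}{\varepsilon},\quad \lambda=\frac{\Gamma}{\zeta u_0},\quad \theta=\frac{\lambda h\varepsilon}{64}.$$
If $u_0\ge8\sigma R$, use $\theta=0$ instead.

An epoch starts at $0$ and lasts $T_0$ rounds. In each round, with probability $1-\theta$, the server moves to $\Pi(x-h\bar g)$. Otherwise it draws $i\sim p$ and moves to $\Pi(x+\zeta(g_i-\bar g))$. The output is again the model with the lowest score.

## 5 Analysis of Convergence and Communication

### 5.1 Convergence analysis

**Theorem 5.1.** Under Assumptions 1 and 2, RobustEBA returns a $(k,\varepsilon)$-fair model against every attack, after
$$O\Big(e^{C\mathcal E}\cdot b\log m\cdot\frac{G^2R^2}{\varepsilon^2}\Big)$$
rounds. Each round exchanges $O(md)$ numbers of logarithmic precision.

**Theorem 5.2.** Under the same assumptions, Prac-RobustEBA uses $O(m^2d)$ arithmetic operations per round and has the following guarantees.

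1. If $k\ge128\,b\sigma R/(\tau+\varepsilon)$, one epoch always finds a $(k,\varepsilon)$-fair model.
2. In general, $(\rho(1+\tau/\varepsilon))^{O(\chi)}\cdot O(\log(2/\delta))$ epochs find one with probability at least $1-\delta$.

The proofs are in Appendix C.

### 5.2 Lower bound analysis

**Theorem 5.3.** Suppose that $\min\{b,\chi\}\ge C$, $d\ge300m$ and $M\ge\sigma R+\tau\log m$. Consider a randomized method that returns a $(k,\varepsilon)$-fair model with probability at least $2/3$, for all losses satisfying Assumptions 1 and 2 and against every attack.

1. If it is a communication protocol, its communication cost is at least $e^{c\mathcal E}$. Messages and local computation may be arbitrary.
2. If it accesses the losses through exact values and gradients, it makes at least $e^{c\mathcal E}$ evaluations in the worst case, counting local steps.

Both statements hold even if all losses are $(\sigma/R)$-smooth and each attacker only adds a fixed positive constant to its loss.

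The proof, in Appendix D, constructs two teams of clients. Each team accepts only models near the convex hull of its own list of codewords. A model that protects most clients must be nearly a sparse mixture of codewords, and such a mixture identifies its components. Finding a fair model therefore decides whether two exponentially long lists intersect.

**Remark 5.4 (The trade-off).** Theorems 5.1 and 5.3 show that the logarithm of the optimal communication cost is $\Theta(\mathcal E)$ whenever $\mathcal E$ dominates the logarithm of the polynomial factor.

In particular, a protocol that uses $T\ge3$ bits against $b\ge C\log T$ attackers must have
$$k\ \ge\ \frac{c\,b\,\sigma R}{(\tau+\varepsilon)\sqrt{\log T}}.$$
For the worst-client objective, the best accuracy achievable with $T$ bits is
$$\varepsilon=\Theta\Big(\frac bk\cdot\frac{\sigma R}{\sqrt{\log T}}\Big).$$
This holds for all $T$ between a fixed polynomial in $m$, $d$, $G/\sigma$ and $M/(\sigma R)$, and $e^{cb}$.

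For comparison, we record the elementary threshold for unlimited communication. Its positive half follows the idea of [11].

**Proposition 5.5.** Let $k<m$ and $2b\le m$. If $k\ge b$, a $(k,\varepsilon)$-fair model can always be found with finite communication. If $k<b$ and $M\ge\sigma R/2>\varepsilon+\tau\log m$, no protocol finds one with probability above $1/2$ on all instances.

## 6 Conclusions, Limitations and Future Works

Entropy-based aggregation can be made Byzantine-robust. With polynomial communication, capping the reported losses and screening the gradients is nearly optimal. Protecting more clients is possible, at an exponential cost whose exponent we have determined up to a constant factor.

The results assume convex losses and full participation, and the lower bounds assume high dimension. The hard losses in Theorem 5.3(1) have exponentially long descriptions, as any such communication bound requires. Those in Theorem 5.3(2) are specified by a single codeword. We have not optimized constants or run experiments. The exact exponent for $b\le k<4b$ remains open, as does attaining $e^{O(\mathcal E)}$ rounds with polynomial server work per round.

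## Appendix A: Aggregation Analysis

**Finite precision.** The server sends a point $\tilde x\in\mathcal X$ within $\varepsilon/(32G)$ of $x$. An honest client returns $\ell_i\in F_i(\tilde x)+[\varepsilon/32,\varepsilon/16]$ and a vector $g_i$ within $\min\{\sigma/2,\varepsilon/(16R)\}$ of $\nabla F_i(\tilde x)$. Then $\ell_i\ge F_i(x)$, and convexity gives
$$\ell_i+\langle g_i,y-x\rangle\le F_i(y)+\tfrac\varepsilon{16}+\tfrac\varepsilon{32}+\tfrac\varepsilon8.$$
The two gradient bounds in (1) follow from the triangle inequality.

**Proof of Proposition 4.1.** Honest clients form a majority, so their gradients are kept. Any two majorities intersect. Hence two kept gradients are within $4\sigma$ of each other. Each is also within $2\sigma$ of an honest gradient, so its norm is at most $2G+2\sigma\le6G$.

By (1), $f_{H\cap U}(x)\le s$. Since $|H\setminus U|\le k$, a successful round has a $(k,\varepsilon)$-fair model.

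Suppose the round fails, and put $a_i=\langle g_i,x-x^*\rangle$. We have $p(H')\ge1-\frac34k\hat p\ge\frac14$. For honest $i$, (1) gives
$$\ell_i-a_i\le F_i(x^*)+\varepsilon/2.$$
If $\tau=0$, every honest client with positive weight has $\ell_i>f^*+\varepsilon$. Thus $a_i>\varepsilon/2$, and (3) follows.

If $\tau>0$, then
$$\sum_{i\in H'}e^{(\min\{\ell_i,\bar\ell\}-a_i+\varepsilon/2)/\tau}\le m\,e^{(f^*+\varepsilon)/\tau}\le\sum_{i\in U}e^{\ell_i/\tau}.$$
Divide by the denominator in (2). The $k$ clients outside $U$ each have weight $\hat p$, so
$$\sum_{i\in H'}p_i\,e^{-(a_i-\varepsilon/2)/\tau}\le1-k\hat p.$$
Using $e^{-z}\ge1-z$, we obtain
$$\sum_{i\in H'}p_ia_i\ge\frac\varepsilon2\,p(H')+\tau\big(p(H')-1+k\hat p\big)\ge\frac\varepsilon8+\frac{\tau k\hat p}4\ge\gamma(p).\qquad\blacksquare$$

**Proof of Proposition 5.5.** Let $k\ge b$. Query an $\varepsilon/(2G)$-net of $\mathcal X$ and return the point with the lowest score. The set $U$ contains the $m-k\le|H|$ smallest reports. At the net point $x$ nearest to $x^*$, the score is therefore at most $f_H(x)+\varepsilon/2\le f^*+\varepsilon$.

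Let $k<b$, and let $\xi$ be the first coordinate of the model. Give $b$ clients the loss $\sigma\xi/2$, another $b$ the loss $-\sigma\xi/2$, and the rest the constant loss $-\sigma R/2$. Everyone follows the protocol. Either of the first two groups may be the attackers, and in both cases $f^*\le-\sigma R/2$.

Every output gives nonnegative loss to one of the two groups. If that group is honest, one of its members is not exempt. Hence $f_{H\setminus D}\ge-\tau\log m>f^*+\varepsilon$. No output is fair in both cases, and the two executions are identical. $\blacksquare$

## Appendix B: Entropy Analysis

**Lemma B.1.** Let $Q$ maximize (4), and put $\Lambda=\int_0^1\kappa$. Then $Q(B)\le e^{b\Lambda}/|\mathcal B|$ for all $B$. Moreover, if $\kappa(\pi_i)>0$ for all $i\in A$, then all vectors $z_i$ satisfy
$$\mathbb E_Q\Big\|\sum_{i\in A}(\mathbf 1_{i\in B}-\pi_i)z_i\Big\|^2\le\sum_{i\in A}\frac{\|z_i\|^2}{\kappa(\pi_i)}.\tag{5}$$

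*Proof.* A maximizer exists by compactness. We have $0\le\phi'\le\Lambda$ and $\phi''=-\kappa$. Entropy has infinite inward slope at the boundary of the simplex, so $Q$ has full support. Stationarity gives
$$Q(B)\propto\exp\Big(-\sum_{i\in B}\phi'(\pi_i)\Big).$$
Any two probabilities therefore differ by a factor of at most $e^{b\Lambda}$, which proves the first claim.

Let $\psi$ be a function on $\mathcal B$ with $\mathbb E_Q\psi=0$, and put $c_i=\mathbb E_Q[\psi\,\mathbf 1_{i\in B}]$. For small $|t|$, the distribution $Q(1+t\psi)$ has marginals $\pi_i+tc_i$. The second derivative of (4) along this path is nonpositive at $t=0$. That is,
$$\sum_i\kappa(\pi_i)c_i^2\le\mathbb E_Q\psi^2.$$
For scalars $z_i$, take $\psi=\sum_{i\in A}(\mathbf 1_{i\in B}-\pi_i)z_i$. By Cauchy–Schwarz,
$$\mathbb E_Q\psi^2=\sum_{i\in A}z_ic_i\le\Big(\sum_{i\in A}\frac{z_i^2}{\kappa(\pi_i)}\Big)^{1/2}\big(\mathbb E_Q\psi^2\big)^{1/2}.$$
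This proves (5) for scalars. Summing over coordinates proves it for vectors. $\blacksquare$

**Proof of Proposition 4.2.**

*Case 1: $\chi/b>m/k$.* Here $\mathcal E=b\log(m/k)$, and conditioning suffices. By averaging, some set $D$ of size $\lfloor k/2\rfloor$ contains at least a fraction
$$\binom{\lfloor k/2\rfloor}{b}\Big/\binom mb\ge\Big(\frac{k}{9m}\Big)^b\ge e^{-2\mathcal E}$$
of the members of $\mathcal B$. Let $Q$ be uniform on these members, and let $A=[m]\setminus D$. Then $\pi_i=0$ on $A$, and all three properties hold.

*Case 2: $\chi/b\le m/k$.* Put
$$X=\frac{2^{21}\chi}{b},\qquad \omega=\min\Big\{1+\frac\tau\varepsilon,\frac mk\Big\},\qquad v_0=\frac1{X\rho\omega},\qquad v_1=\max\Big\{\frac14,\frac1X\Big\}.$$
Apply Lemma B.1 with
$$\kappa(t)=\frac{(2-\rho t/2)_+}{v_0+v_1t},\qquad A=\{i:\pi_i\le2/\rho\}.$$
Property 1 follows from $\sum_i\pi_i=b$ and $\rho\ge4$.

For property 2, integration gives
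$$\Lambda\le\frac2{v_1}\log\Big(1+\frac{4v_1}{\rho v_0}\Big)=2\min\{4,X\}\log\big(1+\omega\max\{4,X\}\big).$$
In this case $\omega(1+\chi/b)\le2W^2$. Since $W\ge2$, it follows that $b\Lambda=O(\mathcal E)$.

For property 3, note that $1/\kappa(\pi_i)\le v_0+v_1\pi_i$ on $A$. We claim that
$$\Sigma:=\s\!um_{i\in A}p_i^2(v_0+v_1\pi_i)\le2\max\{v_0\hat p,\ b\hat p^2/X\}.\tag{6}$$
If $v_1=1/X$, this follows from $\sum_ip_i^2\le\hat p$ and $\sum_i\pi_i=b$. If $v_1=1/4$, apply (5) to a single index $i\in A$ to get
$$\pi_i/2\le\pi_i(1-\pi_i)\le v_0+\pi_i/4.$$
Thus $\pi_i\le4v_0$, and $\Sigma\le2v_0\hat p$. This proves (6).

Since $k/m\le k\hat p\le1$, we have
$$8\gamma(p)\ge(\tau+\varepsilon)\max\{k\hat p,1/\omega\}.$$
Also $2^{20}\sigma^2R^2=Xk\rho(\tau+\varepsilon)^2/2$. Therefore
$$\frac{(8\gamma(p))^2}{2^{20}\sigma^2R^2}\ge\frac{2}{Xk\rho}\max\Big\{k^2\hat p^2,\frac{k\hat p}{\omega}\Big\}=2\max\Big\{\frac{b\hat p^2}{X},v_0\hat p\Big\}\ge\Sigma.$$
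By (5), the second moment of the norm in property 3 is at most $16\sigma^2\Sigma\le(\gamma(p)/(32R))^2$. Jensen's inequality completes the proof. $\blacksquare$

## Appendix C: Convergence Analysis

In both algorithms, $\bar g$ is a convex combination of screened gradients. Thus $\|\bar g\|\le6G$ and $\|g_i-\bar g\|\le4\sigma$. Put $\bar a=\langle\bar g,x-x^*\rangle$. The choice of $h$ gives
$$\|\Pi(x-h\bar g)-x^*\|^2\le\|x-x^*\|^2-2h\bar a+h\varepsilon/16.\tag{7}$$
If any round succeeds, so does the round with the lowest score. By Proposition 4.1, the output is then $(k,\varepsilon)$-fair.

### C.1 Proof of Theorem 5.1

*Number of epochs.* The denominator defining $\bar g_t$ is at least $1/4$, by property 1 of Proposition 4.2. Since $\sum_{i\in A}(1-\pi_i)p_i(g_i-\bar g_t)=0$,
$$e_t(B)=\sum_{i\in A}p_i(\pi_i-\mathbf 1_{i\in B})(g_i-\bar g_t).$$
Fix the transcript of an epoch. Property 3 holds for all weights and vectors, so it applies however the attackers chose their reports. It gives
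$$\mathbb E_Q\sum_t\|e_t(B)\|\le\sum_t\frac{\gamma_t}{32R}.$$
By Markov's inequality, the deleted candidates have $Q$-mass at least $1/2$. By property 2, they form at least a fraction $\frac12e^{-C\mathcal E}$ of $\mathcal B$. Hence $\mathcal B$ is empty after at most $2e^{C\mathcal E}\log\binom mb+1$ epochs.

*Correctness.* Fix a $b$-element set $B^*$ containing all attackers, and consider the epoch that deletes it. Suppose every round of this epoch fails.

The set $H'=A\setminus B^*$ is honest and has at least $m-3k/4$ members. By (3),
$$p(H')\bar a_t=\sum_{i\in H'}p_i\langle g_i,x_t-x^*\rangle-\langle e_t(B^*),x_t-x^*\rangle\ge\gamma_t-2R\|e_t(B^*)\|.$$
As $1/4\le p(H')\le1$, this yields $\bar a_t\ge\gamma_t-8R\|e_t(B^*)\|$. The deletion rule now gives
$$\sum_t\bar a_t\ge\frac12\sum_t\gamma_t\ge\frac{T_0\varepsilon}{16}.$$
Summing (7), we get $0\le R^2-T_0h\varepsilon/16$. This contradicts the choice of $T_0$. $\blacksquare$

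### C.2 Proof of Theorem 5.2

Screening dominates the work per round. Consider a failing round, and put
$$u_i=\langle g_i-\bar g,x^*-x\rangle,\qquad S=\sum_{i:\,u_i>u_0}p_iu_i.$$
We have $\sum_ip_iu_i=0$ and $b\hat p\,u_0\le\gamma(p)/2$. Applying (3) to $H$ gives
$$p(H)\bar a\ge\gamma(p)-\sum_{i\notin H}p_iu_i\ge\gamma(p)/2-S.$$
Since $1/2\le p(H)\le1$, we get $\bar a\ge\varepsilon/16-2S$. By (7), an ordinary step decreases $\|x-x^*\|^2$ by at least $h\varepsilon/16-4hS$.

Always $u_i\le8\sigma R$. If $u_0\ge8\sigma R$, then $S=0$, so at most $16R^2/(h\varepsilon)<T_0$ initial rounds can fail. This proves part 1.

Now suppose $u_0<8\sigma R$. With $\rho'=\rho(1+\tau/\varepsilon)\ge4$, the definitions give
$$\Gamma=\log(16\rho'),\qquad \theta=\frac{\sigma^2\Gamma}{9G^2\rho'^2}\le\frac12,\qquad \lambda R^2=4096\chi\Gamma>\frac\Gamma4>\log2.$$
Let $Z=\exp(-\lambda\|x-x^*\|^2)$. In a failing round, an ordinary step multiplies $Z$ by at least $1+4\theta-256\theta S/\varepsilon$.

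The other kind of step, with $u_i>u_0$, decreases the squared distance by at least $2\zeta u_i-16\zeta^2\sigma^2\ge\zeta u_i$. It multiplies $Z$ by at least
$$e^{\Gamma u_i/u_0}\ge e^\Gamma u_i/u_0=256u_i/\varepsilon.$$
Conditional on the reports of a failing round, the expected multiplier is thus at least
$$(1-\theta)(1+4\theta-256\theta S/\varepsilon)+256\theta S/\varepsilon\ge1+\theta.$$

Let $P_t$ be the probability that round $t$ is the first success. Let $z_t=\mathbb E[Z_t\,\mathbf 1\{\text{all earlier rounds fail}\}]$. Since $Z_t\le1$, we have $z_{t+1}\ge(1+\theta)(z_t-P_t)$. Using $\theta T_0\ge4\lambda R^2$, we conclude that
$$\sum_{t<T_0}P_t\ge z_0-(1+\theta)^{-T_0}\ge e^{-\lambda R^2}-e^{-2\lambda R^2}\ge\tfrac12e^{-\lambda R^2}.$$
This bound holds for each epoch conditional on the previous ones, which proves part 2. $\blacksquare$

## Appendix D: Proof of Theorem 5.3

We use one external result. Deciding whether two parties' subsets of $[N]$ intersect, with error at most $1/3$, requires $\Omega(N)$ bits even with public randomness [19].

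### D.1 A code

Let $c_0\le1/2$ be a small absolute constant, fixed in Section D.2. Put
$$n=\lfloor c_0\min\{b,\chi\}\rfloor,\quad r=\Big\lfloor\frac b{2n}\Big\rfloor,\quad \nu=\Big\lceil\frac{5k}{4rn}\Big\rceil,\quad w=\max\{3,\lfloor\sqrt W\rfloor\},\quad q=\nu w.$$
Taking $C$ large ensures $n\ge32$. From $4b\le k\le m/9$ we get
$$b/4\le rn\le b/2,\qquad k+b\le rn\nu\le3k/2,\qquad \nu\le6\rho,\qquad 2rnq\le3kw\le m.$$
Also $n\log w=\Omega(\mathcal E)$.

Let $J$ be the disjoint union of $J_1=[n]\times[q]$ and $J_2=[n]\times[528q]$. Then $|J|=529nq\le d$. A *word* is a vector in $\{0,1\}^J$ with exactly one 1 in each of the $2n$ rows. A set $V\subseteq J_1$ *covers* a word if it contains more than $0.9n$ of the word's ones.

Fix $V$ with $|V|=n\nu$, and let $Y$ count the ones of a uniform word that lie in $V$. By independence of the rows and the AM–GM inequality,
$$\mathbb E\,w^Y\le\big(1+(w-1)/w\big)^n\le2^n.$$
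Since $2\le3^{0.65}$, Markov's inequality gives
$$\Pr[V\text{ covers a uniform word}]\le w^{-n/4}.\tag{8}$$

**Lemma D.1.** There are words $z^1,\dots,z^N$, with $N=\lfloor w^{n/32}\rfloor$, such that:

1. Every $V\subseteq J_1$ of size $n\nu$ covers at most $11\nu$ of them.
2. If $\alpha\in\mathbb R^N$ has at most $11\nu$ nonzero entries, then $\big\|\sum_a\alpha_az^a|_{J_2}\big\|_1\ge\frac78n\|\alpha\|_1$.

*Proof.* Choose the words independently and uniformly. There are at most $(ew)^{n\nu}\le w^{2n\nu}$ sets $V$. By (8), property 1 fails with probability at most
$$w^{2n\nu}(Nw^{-n/4})^{11\nu}\le w^{-n\nu/5}<1/2.$$

For a fixed set of $j\le11\nu$ words, expose their ones in $J_2$ one at a time. Each lands on an already occupied coordinate with probability at most $1/(48w)$. The probability of at least $jn/16$ such collisions is at most
$$\big(16e/(48w)\big)^{jn/16}\le w^{-jn/16}.$$
The union bound over all these sets is at most $\sum_{j\ge1}w^{-jn/32}\le1/2$. Hence some choice satisfies property 1 and all the collision bounds.

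Following [17], order the support of $\alpha$ by decreasing $|\alpha_a|$. Let $c_a$ count the collisions of word $a$ with earlier words. In each coordinate, the absolute value of the sum is at least the magnitude of the first term minus the magnitudes of the others. The norm in property 2 is therefore at least $\sum_a|\alpha_a|(n-2c_a)$. The first $j$ numbers $c_a$ sum to at most $jn/16$, so summation by parts gives $\sum_a|\alpha_a|c_a\le n\|\alpha\|_1/16$. $\blacksquare$

### D.2 The losses

Identify $J$ with a subset of the model coordinates, and write $y=\sqrt{2n}\,x_J/R$. Put
$$\delta=\frac1{100},\qquad C_1=\frac{800}\delta,\qquad \beta=\frac{4\nu(\tau+\varepsilon w)}\delta.$$
Let $K$ be a nonempty compact convex subset of the convex hull of all words. For $j\in J_1$, define the convex loss
$$F_{j,K}(x)=\beta\Big(y_j+\frac{C_1}n\operatorname{dist}(y,K)^2\Big).$$

On $\mathcal X$, both $|F_{j,K}|$ and $R\|\nabla F_{j,K}\|$ are $O(\beta\sqrt n)$, and the smoothness constant is $O(\beta/R^2)$. Moreover,
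$$\tau+\varepsilon w\le7(\tau+\varepsilon)\sqrt{1+\chi/b},\qquad n(1+\chi/b)\le2c_0\chi.$$
These give $\beta\sqrt n=O(\sqrt{c_0}\,\sigma R)$. Fix $c_0$ so small that the losses are $(\sigma/2)$-Lipschitz, $(\sigma/R)$-smooth and bounded by $\sigma R$ on $\mathcal X$.

Given two such sets $K_1,K_2$, form two teams. For each $j\in J_1$, team $l$ has $r$ clients with loss $F_{j,K_l}$. All remaining clients have the constant loss $-\tau\log m$. The entire federation satisfies Assumptions 1 and 2.

For a model $x$, let $V$ contain the $n\nu$ indices $j\in J_1$ with the largest $y_j$, breaking ties in a fixed order. Let $P=J_1\setminus V$, and let $y^K$ be the projection of $y$ onto $K$. Define
$$\Delta_K(x)=\frac1n\Big(\sum_{j\in P}y^K_j+\|y-y^K\|_1\Big)\ge0.$$

**Lemma D.2.** Suppose a word $z$ lies in $K_1\cap K_2$. Let the attackers be the $2rn\le b$ clients attached to coordinates with $z_j=1$. Then every $(k,\varepsilon)$-fair model satisfies $\Delta_{K_1}(x)+\Delta_{K_2}(x)\le3\delta$.

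*Proof.* At $y=z$, every honest team member has loss $0$. Thus $me^{f^*/\tau}\le2rnq+1$ if $\tau>0$, and $f^*\le0$ if $\tau=0$.

Let $x$ be $(k,\varepsilon)$-fair. Each team has at most $k+b\le rn\nu$ members who are exempt or are attackers. Its $rn\nu$ members attached to $V$ have the largest losses. For $\tau>0$, it follows that
$$r\sum_{l=1}^2\sum_{j\in P}e^{F_{j,K_l}(x)/\tau}\le e^{\varepsilon/\tau}(2rnq+1).$$
By Jensen's inequality and $\log(1+t)\le t$,
$$\sum_{l=1}^2\sum_{j\in P}F_{j,K_l}(x)\le2|P|\varepsilon+2\tau(n\nu+1)\le\beta\delta n.\tag{9}$$
For $\tau=0$, every term on the left is at most $\varepsilon$, so (9) also holds.

For either set $K$, put $\xi=\|y-y^K\|_1/n$. We have $|P|\ge2nq/3$ and $\operatorname{dist}(y,K)^2\ge n^2\xi^2/(529nq)$. Hence
$$\frac1{\beta n}\sum_{j\in P}F_{j,K}(x)\ge\frac1n\sum_{j\in P}y_j^K-\xi+\frac{\xi^2}\delta=\Delta_K(x)-2\xi+\frac{\xi^2}\delta\ge\Delta_K(x)-\delta.$$
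Add the two inequalities and apply (9). $\blacksquare$

These attackers follow the protocol using the losses $F_{j,K_l}$. We may take their true losses to be $F_{j,K_l}-\beta$, which vanish at $y=z$. Their only deviation is then to add $\beta$.

### D.3 Communication protocols

Alice and Bob hold sets $S_1,S_2\subseteq[N]$. They can check with two bits that both are nonempty. Let $K_l=\operatorname{conv}\{z^a:a\in S_l\}$.

We claim that if $S_1\cap S_2=\emptyset$, no model has both $\Delta_{K_1}(x)\le3\delta$ and $\Delta_{K_2}(x)\le3\delta$. Suppose one does. Write $y^{K_l}=\sum_a\alpha^l_az^a$, where $\alpha^l$ is a probability vector supported on $S_l$.

Let $I$ index the codewords covered by $V$, so $|I|\le11\nu$. Every other codeword has at least $n/10$ ones in $P$. Each $\alpha^l$ therefore has mass at most $30\delta=0.3$ outside $I$. The two supports are disjoint, so $\alpha^1-\alpha^2$ has $\ell_1$ norm at least $1.4$ on $I$ and at most $0.6$ elsewhere. Restricting to $J_2$ and using Lemma D.1,
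$$\|y^{K_1}-y^{K_2}\|_1\ge\big(\tfrac78\cdot1.4-0.6\big)n>0.6n.$$
But the triangle inequality through $y$ bounds this distance by $6\delta n=0.06n$. This proves the claim.

Alice now simulates team 1 and the constant clients, and Bob simulates team 2. They exchange their clients' messages, and both simulate the server using public randomness. Both then know the output $x$. They answer "intersecting" exactly when $\Delta_{K_1}(x)$ and $\Delta_{K_2}(x)$ are both at most $3\delta$. This takes two further bits.

On disjoint inputs they are always correct, by the claim. On intersecting inputs, the simulation is a valid execution with the attackers of Lemma D.2, so they are correct with probability at least $2/3$. Every simulated client follows the protocol. Its communication cost is therefore $\Omega(N)-O(1)\ge e^{c\mathcal E}$. This proves part 1.

### D.4 First-order methods

Consider the distributions on words whose density relative to the uniform distribution is at most $w^{n/5}$. Let $K^0$ be the set of their means, which is compact and convex.

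By (8), a set $V$ of size $n\nu$ covers a word drawn from any such distribution with probability at most $w^{-n/20}\le1/2$. Consequently,
$$\Delta_{K^0}(x)\ge1/20>3\delta\qquad\text{for every }x.\tag{10}$$

Draw a uniform word $z$, and set $K_1=K_2=\operatorname{conv}(K^0\cup\{z\})$, with the attackers of Lemma D.2. For any fixed $y$,
$$\Pr\big[\langle y-y^{K^0},\,z-y^{K^0}\rangle>0\big]\le w^{-n/5}.$$
Otherwise the mean of $z$ conditional on this event would lie in $K^0$ and violate the optimality condition for the projection $y^{K^0}$. Outside this event, $y^{K_1}=y^{K^0}$. All losses and gradients at $y$ are then the same as for the instance built from $K^0$.

Fix the random choices of a method that makes at most $T$ evaluations, and run it on the instance built from $K^0$. Apply the preceding bound to its queries and its output. With probability at least $1-(T+1)w^{-n/5}$, it returns the same model on the instance containing $z$, and that model has the same projection. By (10) and Lemma D.2, this model is not $(k,\varepsilon)$-fair.

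Averaging over the method's random choices gives $(T+1)w^{-n/5}\ge2/3$. Hence $T\ge e^{c\mathcal E}$, which proves part 2. $\blacksquare$
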